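\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newenvironment{proof}{\noindent {\bf Proof:}}{\hfill $\Box$\medskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\def\bx{\mathbf{x}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\K{\mathbf{K}}

\begin{document}

\title{When are the moment relaxations of a sum\\ of rational functions exact?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semidefinite hierarchy of Bugarin, Henrion and Lasserre minimizes a sum of rational functions by giving each term its own measure and linking the measures through finitely many moments. We fix $N\geq2$ positive denominators of degree $d$ and ask for the least order that is exact for all numerators of degree at most $d$. On a compact set with nonempty interior, no such order exists if two denominators have a common complex zero, as is typical in two or more variables. On an interval, with pairwise coprime denominators, we determine the order up to a factor depending only on $d$, for every $N$ and every position of the poles. It is governed by the Carleson products of the poles, and it is never smaller than the order needed with a common denominator. If the poles stay in a fixed compact set off the interval, and those of each single denominator stay separated, we also find the asymptotic constant. The transition is then abrupt: a fixed fraction below the threshold, the relaxation returns exponentially large negative bounds for some sums with values in $[-1,1]$.
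\end{abstract}

\section{Introduction}

We study the fractional program
\begin{equation}\label{pb}
f^*\,:=\,\min_{\bx\in\K}f(\bx),\qquad f=\sum_{i=1}^N f_i,\qquad f_i=\frac{p_i}{q_i},
\end{equation}
where $\K=\{\bx\in\R^n: g_j(\bx)\geq0,\ j=1,\ldots,J\}$ is a compact basic semialgebraic set with nonempty interior. Throughout, $N\geq2$, the denominators $q_i\in\R[\bx]$ have degree $d\geq1$ and are positive on $\K$, and the numerators $p_i\in\R[\bx]$ have degree at most $d$.

One can write $f$ as a single fraction of degree $Nd$ and use the semidefinite programming (SDP) relaxations of Jibetean and de Klerk \cite{jdk}. These start at order $\lceil Nd/2\rceil$. Bugarin, Henrion and Lasserre \cite{bhl} avoid the high degree by passing to a generalized moment problem (GMP) with one measure for each term. Their hierarchy starts at an order independent of $N$, and it converges under the usual Archimedean assumption. They give a rank test that detects exactness, and in their experiments exactness often occurs at a low order. This raises the question of whether exactness can be guaranteed, and at which order.

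Guo, Wang and Zheng \cite{gwz} derived the dual hierarchy and a convergence rate, but a rate does not give exactness. Finite convergence under optimality conditions is known for polynomial optimization \cite{nie} and for moment problems with finitely many constraints \cite{hny}, whereas the GMP of \cite{bhl} has infinitely many. As for lower bounds, He, Liu and Tawarmalani \cite{hlt} relate the convex hull of reciprocals of univariate affine functions to a moment hull. In view of Averkov's theorem \cite{averkov}, this leads one to expect blocks of size at least linear in $N$. We know of no earlier bound on the order of exactness that reflects the position of the poles.

Let $k^*$ be the least order at which the GMP relaxation is exact for all numerators, the denominators being fixed. We prove the following.
\begin{itemize}
\item If two denominators have a common zero in $\C^n$, there are numerators for which no order is exact. For the idealized relaxation that uses true measures, this is the only obstruction (Theorem \ref{th-dich}).
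\item If $\K=[-1,1]$ and the denominators are pairwise coprime, then $k^*\geq\lceil Nd/2\rceil$ and $c_d\Lambda\leq k^*\leq C_d\Lambda$. Here $\Lambda$ is an explicit index of the poles, and the constants depend only on $d$ (Theorems \ref{th-lower} and \ref{th-upper}).
\item If moreover the poles lie in a fixed compact set disjoint from $[-1,1]$, and those of each single denominator are uniformly separated, then $2k^*=\Lambda_0+O(\sqrt{\Lambda_0})$, where $\Lambda_0$ is an explicit ratio of Green potentials. At lower orders $k$, the worst error over sums with $|f|\leq1$ grows exponentially in $\Lambda_0-2k$ (Theorem \ref{th-sharp}).
\end{itemize}
The lower bounds use only the truncation of the linking constraints. They therefore persist if the semidefinite conditions on each measure are replaced by any stronger valid conditions.

On the interval, we show that exactness forces certain Nevanlinna--Pick problems to be solvable, and conversely that an interpolating partition of unity forces exactness. Several ingredients come from elsewhere. The products defining our indices are those of Carleson's interpolation theorem \cite{carleson,garnett}. Lemma \ref{lem-mult} is a periodic form of the classical atomization of a phase used in Beurling--Malliavin theory \cite{koosis}; see \cite{os} for the use of multipliers in interpolation at complex nodes. Positive partitions of unity attached to comaximal polynomials appear in \cite{kms}. Lemma \ref{lem-dual} is the truncated form of the duality in \cite{gwz}, and \cite{nqtz} has a similar criterion for sparse hierarchies, which can also fail because a linking function is not a polynomial.

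Section \ref{sec-any} treats finite convergence in any dimension. Section \ref{sec-int} determines the order on an interval. Section \ref{sec-ex} works out four examples.

\section{Exactness in any dimension}\label{sec-any}

\subsection{The linked problem}

Let $u:=\lceil d/2\rceil$. The relaxation of order $k$ in \cite{bhl} minimizes $\sum_iL_i(p_i)$ over linear functionals $L_i$ on the polynomials of degree at most $2k$. Their moment and localizing matrices must be positive semidefinite, and
\[
L_1(q_1)=1,\qquad L_i(hq_i)=L_1(hq_1)\quad\mbox{whenever }\deg h\leq 2k-2u.
\]
Call its value $f^*_k$. We compare it with
\[
v_m:=\min\Big\{\sum_{i=1}^N\int f_i\,d\nu_i\ :\
\begin{array}{l}\nu_1,\ldots,\nu_N\mbox{ are probability measures on }\K\\
\mbox{with the same moments up to degree }m\end{array}\Big\}.
\]
The choice $L_i(h)=\int (h/q_i)\,d\nu_i$ gives the first inequality below, and a common Dirac measure gives the second:
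\begin{equation}\label{compare}
f^*_k\,\leq\, v_{2k-2u}\,\leq\, f^*.
\end{equation}

\begin{definition}
The linking degree $m^*$ of $q_1,\ldots,q_N$ is the least $m$ such that $v_m=f^*$ for all numerators, or $\infty$ if there is no such $m$.
\end{definition}

\begin{lemma}\label{lem-dual}
One has $v_m=f^*$ if and only if there are polynomials $h_i$ of degree at most $m$ with $h_i\leq f_i$ on $\K$ and $\sum_ih_i=f^*$. These polynomials satisfy
\begin{equation}\label{sandwich}
0\,\leq\, f_i-h_i\,\leq\, f-f^*\quad\mbox{on }\K.
\end{equation}
\end{lemma}

\begin{proof}
The probability measures on $\K$ form a weak-$*$ compact convex set. By the minimax theorem, $v_m$ is the supremum of $\sum_i\min_\K(f_i-h_i)$ over polynomials of degree at most $m$ with $\sum_ih_i=0$. After adding constants to the $h_i$, it is the supremum of the constants $c$ that can be written as $\sum_ih_i$ with $h_i\leq f_i$ on $\K$.

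Along a maximizing sequence the $h_i$ are uniformly bounded above on $\K$, hence also below. As $\K$ has nonempty interior, their coefficients are bounded, and the supremum is attained. Finally, (\ref{sandwich}) holds because the nonnegative functions $f_i-h_i$ sum to $f-f^*$.
\end{proof}

All our upper bounds on $m^*$ come from the next lemma.

\begin{lemma}\label{lem-part}
Let $e_1,\ldots,e_N\in\R[\bx]$ have degree at most $m$, with $e_i\equiv\delta_{ij}$ modulo $q_j$ for all $i,j$.
\begin{enumerate}
\item[(a)] If $e_i\geq0$ and $\sum_ie_i\leq1$ on $\K$, then $m^*\leq m$.
\item[(b)] If $\sum_ie_i^2\leq M$ on $\K$ for an integer $M\geq1$, then $m^*\leq2(M+1)m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replacing $e_1$ by $1-\sum_{i>1}e_i$, we may assume $\sum_ie_i=1$. For any numerators,
\[
h_i:=f_i-(f-f^*)e_i=p_i\,\frac{1-e_i}{q_i}-\sum_{j\neq i}p_j\,\frac{e_i}{q_j}+f^*e_i
\]
is a polynomial of degree at most $m$. Since $h_i\leq f_i$ on $\K$ and $\sum_ih_i=f^*$, Lemma \ref{lem-dual} applies.

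(b) Let $S:=\sum_ie_i^2$, so that $S\equiv1$ modulo every $q_j$. The polynomials $e_i^2\,(1+(1-S)/M)^M$ satisfy the same congruences as the $e_i$. On $\K$ they are nonnegative, and their sum is at most $S\exp(1-S)\leq1$. Apply (a).
\end{proof}

\subsection{Finite convergence}

For a single instance, the obstruction lies along the set of minimizers.

\begin{theorem}\label{th-inst}
Fix the numerators. Then $v_m=f^*$ for some $m$ if and only if there are polynomials $h_i$ and a constant $C$ with $|f_i-h_i|\leq C(f-f^*)$ on $\K$ for all $i$. This holds in particular when $f$ has finitely many minimizers on $\K$.
\end{theorem}

\begin{proof}
Necessity is (\ref{sandwich}). For sufficiency let $F:=f-f^*$ and $Q:=\prod_iq_i$. For $i\geq2$ set
\[
\phi_i:=(1-s_iq_i)(f_i-h_i)+sQF/N,
\]
where the polynomials $s_i$ and $s$ are so close to $1/q_i$ and $1/Q$ on $\K$ that $|\phi_i-F/N|\leq F/N^2$. Set $\phi_1:=F-\sum_{i\geq2}\phi_i$. Then all $\phi_i$ are nonnegative on $\K$, and the $f_i-\phi_i$ are polynomials with sum $f^*$. So Lemma \ref{lem-dual} applies.

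If the set $X$ of minimizers is finite, the \L ojasiewicz inequality gives $F\geq c\,{\rm dist}(\cdot,X)^L$ on $\K$, for some $c>0$ and some integer $L$. Take for $h_i$ a polynomial that agrees with $f_i$ to order $L$ at each point of $X$.
\end{proof}

When the numerators vary, the answer depends on the complex zeros of the denominators, however far they are from $\K$. We use the Bertini--Krull theorem in the following form \cite{bodin}. Let $n\geq2$ and let $u_1,u_2\in\C[\bx]$ be coprime. Suppose that $u_1/u_2$ is nonconstant and is not of the form $R(w)$, with $w\in\C(\bx)$ and $R$ a univariate rational function of degree at least two. Then $u_1-\gamma u_2$ is irreducible for all but finitely many $\gamma\in\C$.

\begin{theorem}\label{th-dich}
The following are equivalent:
\begin{enumerate}
\item[(a)] no two denominators have a common zero in $\C^n$;
\item[(b)] $m^*<\infty$;
\item[(c)] for each choice of numerators, $v_m=f^*$ for some $m$.
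\end{enumerate}
In particular, if (a) fails, there are numerators with $f^*_k<f^*$ for every $k$.
\end{theorem}

\begin{proof}
Under (a), the Nullstellensatz and the Chinese remainder theorem give polynomials $e_i\equiv\delta_{ij}$ modulo $q_j$. Then Lemma \ref{lem-part}(b) gives (b). Clearly (b) implies (c).

Now assume (c), and suppose that $q_1(\xi)=q_2(\xi)=0$ for some $\xi\in\C^n$. We take $p_i=0$ for $i>2$. If $q_1$ and $q_2$ have a nonconstant common factor $g\in\R[\bx]$, let $p_1=q_1/g$ and $p_2=-q_2/g$. Then $f=0$, and (\ref{sandwich}) says that $1/g$ is a polynomial on $\K$, which is impossible. So $q_1$ and $q_2$ are coprime, and $n\geq2$.

Write $t:=q_1/q_2=R(u_1/u_2)$, with $u_1,u_2\in\C[\bx]$ coprime and $R$ of maximal degree $e\geq1$. By coprimality, $q_i=R_i(u_1,u_2)$ for $i=1,2$, where $R_1,R_2$ are coprime binary forms of degree $e$. Hence $u_1(\xi)=u_2(\xi)=0$. By the Bertini--Krull theorem, for all but finitely many $c$, the polynomial $q_1-cq_2$ is a constant times a product of $e$ irreducible factors $u_1-\gamma u_2$ with distinct $\gamma$. Choose such a value $c=t(\bx_0)$, where $\bx_0$ is interior to $\K$ and $\nabla t(\bx_0)\neq0$. Let $p_1=c^2q_2$ and $p_2=q_1$. Then
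\[
f-2c=\frac{(q_1-cq_2)^2}{q_1q_2},\qquad f^*=2c.
\]

Write $q_1-cq_2=AA'$, where $A=u_1-\gamma u_2$ is the unique factor vanishing at $\bx_0$. By (\ref{sandwich}), the polynomial
\[
q_2(f_2-h_2)=AA'+(c-h_2)q_2
\]
vanishes with its gradient on the real hypersurface $\{t=c\}$ near $\bx_0$. This set is Zariski dense in $\{A=0\}$, so the polynomial is divisible by $A^2$. As $A$ does not divide $q_2$, we get $c-h_2=AH$ for a polynomial $H$, and $A'+Hq_2\equiv0$ modulo $A$.

Modulo $A$ we have $A'\equiv\alpha u_2^{e-1}$ and $q_2\equiv\beta u_2^e$, for constants $\alpha\neq0$ and $\beta$. Since $A$ does not divide $u_2$, it divides $\alpha+\beta Hu_2$. Evaluation at $\xi$ gives $\alpha=0$, a contradiction. The last statement follows from (\ref{compare}).
\end{proof}

For $n\geq2$, generic denominators violate (a). The failure at a given order is then not confined to degenerate instances. Both $v_m$ and $f^*$ are continuous in the numerators, so for each $m$ the inequality $v_m<f^*$ holds on a nonempty open set of numerators. Almost every point of this set gives a unique minimizer, because the concave function $(p_i)\mapsto f^*$ is differentiable almost everywhere.

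\section{The order of exactness on an interval}\label{sec-int}

In this section $\K=[-1,1]$ is described by $1-x^2\geq0$, and the denominators are pairwise coprime. By the Markov--Luk\'acs theorem, every feasible $L_i$ is then represented by a measure on $\K$. Hence
\begin{equation}\label{kstar}
f^*_k=v_{2k-2u},\qquad k^*=\lceil m^*/2\rceil+u.
\end{equation}
For the same reason, the common denominator relaxation is exact at order $\lceil Nd/2\rceil$.

\subsection{Two indices of the poles}

Substitute $x=(z+1/z)/2$. Each root of $q_i$ corresponds to a unique point $a$ with $0<|a|<1$, which we call a pole. Let $Z_i$ be the multiset of the $d$ poles coming from $q_i$. It is closed under conjugation, and
\begin{equation}\label{factor}
q_i(\cos\theta)={\rm const}\cdot\prod_{a\in Z_i}|e^{i\theta}-a|^2 .
\end{equation}
Let $Z$ be the union of the $Z_i$, and for $a\in Z_i$ let $Z(a):=Z\setminus Z_i$. Sums, products and zeros are always counted with multiplicity.

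For $a,b$ in the unit disc and $|\zeta|=1$, put
\[
\rho(a,b):=\frac{|a-b|}{|1-\bar ba|},\qquad \eta(a):=\log\frac1{|a|},\qquad P_b(\zeta):=\frac{1-|b|^2}{|\zeta-b|^2}.
\]
The Green function of the disc is
\begin{equation}\label{green}
G(a,b):=\log\frac1{\rho(a,b)}=\frac12\log\Big(1+\frac{(1-|a|^2)(1-|b|^2)}{|a-b|^2}\Big).
\end{equation}

\begin{definition}
Let
\[
\Lambda_0:=\max_{a\in Z}\ \frac1{\eta(a)}\sum_{b\in Z(a)}G(a,b).
\]
Let $\Lambda$ be the least integer $\ell\geq1$ such that, with $r=e^{-1/\ell}$,
\begin{equation}\label{index}
\sum_{b\in Z(a)}G(ra,rb)\ \leq\ \ell\,\eta(ra)=\ell\,\eta(a)+1\qquad\mbox{for all }a\in Z.
\end{equation}
\end{definition}

Both numbers are finite, by coprimality. Thus $\Lambda_0$ is the least exponent for which every Carleson product $\prod_{b\in Z(a)}\rho(a,b)$ is at least $|a|^{\Lambda_0}$. The index $\Lambda$ imposes the same condition after moving the poles inward by the resolution $1/\ell$ of a polynomial of degree $\ell$.

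In Sections \ref{sec-low} and \ref{sec-up}, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\subsection{Lower bounds}\label{sec-low}

\begin{lemma}\label{lem-pick}
Let $m\geq m^*$ and $\varepsilon\in\{-1,0,1\}^N$. There is a holomorphic function $s$ on the unit disc, with $|s|\leq1$, such that $s(z)-\varepsilon_iz^m$ vanishes on $Z_i$ for every $i$.
\end{lemma}

\begin{proof}
For a probability measure $\nu$ on $[-1,1]$, let
\[
F_\nu(z):=\int\frac{1-z^2}{1-2xz+z^2}\,d\nu(x)=\frac{1/z-z}{2}\int\frac{d\nu(x)}{(z+1/z)/2-x}.
\]
For $x=\cos\theta$, the first integrand is the mean of $(\zeta+z)/(\zeta-z)$ over $\zeta=e^{\pm i\theta}$. So ${\rm Re}\,F_\nu>0$ and $F_\nu(0)=1$. By the Schwarz lemma, $F_\nu=(1+zs_\nu)/(1-zs_\nu)$ with $s_\nu$ holomorphic and $|s_\nu|\leq1$.

Let $\nu^0$ be the image under $\zeta\mapsto{\rm Re}\,\zeta$ of the uniform measure on the circle. Let $\nu^{\pm1}$ be the images of the uniform measures on $\{\zeta^{m+1}=\pm1\}$. These three measures have the same moments up to degree $m$, and their functions $s_\nu$ are $0$ and $\pm z^m$.

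The vector $(\int x^j/q_i\,d\nu^{\varepsilon_i})$, indexed by $1\leq i\leq N$ and $0\leq j\leq d$, lies in the convex hull of the compact curve $\{(x^j/q_i(x)):x\in\K\}$. Otherwise a separating functional would give numerators with $v_m<f^*$. So there is one probability measure $\nu$ such that
\[
\int\frac p{q_i}\,d\nu=\int\frac p{q_i}\,d\nu^{\varepsilon_i}\qquad\mbox{for all $i$ and all $p$ with }\deg p\leq d.
\]
By partial fractions, $F_\nu-F_{\nu^{\varepsilon_i}}$ vanishes on $Z_i$. Take $s=s_\nu$.
\end{proof}

\begin{theorem}\label{th-lower}
For pairwise coprime denominators on $[-1,1]$,
\[
m^*\geq(N-1)d,\qquad m^*\geq\Lambda_0,\qquad m^*\geq c\,\Lambda,
\]
where $c>0$ depends only on $d$. In particular $k^*\geq\lceil Nd/2\rceil$.
\end{theorem}

\begin{proof}
Let $m:=m^*$, which is finite by Theorem \ref{th-dich}. By partial fractions, $f=(1-x)^{Nd}/\prod_iq_i$ has the form (\ref{pb}). Here $f^*=0$, and $f_1$ is not a polynomial. By (\ref{sandwich}), the nonzero polynomial $p_1-h_1q_1$ vanishes to order at least $Nd$ at $x=1$. Its degree is at most $m+d$, which proves the first bound.

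Let $a\in Z_i$, and apply Lemma \ref{lem-pick} with $\varepsilon_i=1$ and $\varepsilon_j=0$ for $j\neq i$. Dividing $s$ by the Blaschke product of $Z(a)$ gives $|a|^m\leq\prod_{b\in Z(a)}\rho(a,b)$. This is the second bound:
\begin{equation}\label{carl}
\sum_{b\in Z(a)}G(a,b)\leq m\,\eta(a).
\end{equation}

For the third bound we also need a separation estimate. Given $b\in Z(a)$, choose the signs in Lemma \ref{lem-pick} so that $s(a)=a^m$, $s(b)=\pm b^m$ and $|s(a)-s(b)|\geq|b|^m$. The Schwarz--Pick lemma gives
\[
\frac{|s(a)-s(b)|^2}{|a-b|^2}\leq\frac{(1-|a|^{2m})(1-|b|^{2m})}{(1-|a|^2)(1-|b|^2)}\leq m^2,
\]
and so
\begin{equation}\label{sep}
|a-b|\geq|b|^m/m .
\end{equation}
Now let $\ell\geq m$ and $r=e^{-1/\ell}$. Fix $a$, and split the sum in (\ref{index}) into two parts.

{\it Terms with $\eta(b)\geq1/m$.} Since $(1-e^{-2\eta})/\eta$ is decreasing, $(1-|rz|^2)/(1-|z|^2)\leq\eta(rz)/\eta(z)$ for $0<|z|<1$. Also $\log(1+MX)\leq M\log(1+X)$ for $M\geq1$ and $X\geq0$. So (\ref{green}) gives, for any two distinct poles,
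\begin{equation}\label{dilate}
G(ra,rb)\leq e^2\,\frac{\eta(ra)}{\eta(a)}\,\frac{\eta(rb)}{\eta(b)}\,G(a,b).
\end{equation}
Here $\eta(rb)\leq2\eta(b)$. By (\ref{carl}), these terms contribute at most $2e^2m\,\eta(ra)$.

{\it Terms with $\eta(b)<1/m$.} For these, (\ref{green}) gives
\[
G(ra,rb)\leq \frac{C\,\eta(ra)}{m\,|a-b|^2}.
\]
Such poles lie in an annulus of width $1/m$. By (\ref{sep}), each of them is at distance at least $1/(em)$ from all poles of the other denominators. So at most $Cj$ of them lie within distance $j/m$ of $a$, for $j\geq1$, and those in $Z(a)$ are at distance at least $1/(em)$ from $a$. A dyadic summation gives $\sum|a-b|^{-2}\leq Cm^2$. These terms therefore contribute at most $Cm\,\eta(ra)$.

Thus (\ref{index}) holds once $\ell\geq Cm$, and $\Lambda\leq Cm$.
\end{proof}

\subsection{A matching upper bound}\label{sec-up}

We identify trigonometric polynomials in $\theta$ with Laurent polynomials in $z=e^{i\theta}$, and call them real if they are real on the unit circle. A real one that vanishes at a pole $a$ also vanishes at $1/\bar a$. It is therefore divisible by $(z-a)(1/z-\bar a)$, which equals $|z-a|^2$ on the circle.

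It suffices to construct the $e_i$ of Lemma \ref{lem-part} as real trigonometric polynomials. Indeed, their even parts are polynomials in $x=\cos\theta$. The congruences persist because $q_j(\cos\theta)$ is even, and the inequalities persist by convexity.

\begin{lemma}\label{lem-mult}
Let $W$ be a finite multiset in the punctured unit disc, and put
\[
\Pi(z):=\prod_{b\in W}(1-\bar bz),\qquad B(z):=\prod_{b\in W}\frac{z-b}{1-\bar bz}.
\]
Let $m$ be an integer with $m>\sum_{b\in W}P_b$ on the unit circle. Then there is a polynomial $E$ of degree $m$, divisible by $\Pi$, such that ${\rm Re}\,E>0$ in the open disc and $z^{-m}BE^2=|E|^2$ on the circle. For $z,w$ in the open disc it satisfies
\begin{equation}\label{harnack}
\frac{|E(z)|}{|E(w)|}\leq\frac{1+\rho(z,w)}{1-\rho(z,w)}\leq\frac{4\,|1-\bar wz|^2}{(1-|z|^2)(1-|w|^2)}.
\end{equation}
\end{lemma}

\begin{proof}
On the circle write $z^m/B=e^{i\Theta(\theta)}$, with $\Theta$ smooth. Then $\Theta'=m-\sum_bP_b>0$, and $\Theta$ increases by $2\pi\mu$ over a period, where $\mu:=m-|W|$. So $\cos(\Theta/2)$ has exactly $\mu$ zeros $\theta_1,\ldots,\theta_\mu$ in $[0,2\pi)$, all simple. Let $E:=\gamma\,\Pi\prod_l(z-e^{i\theta_l})$, for a constant $\gamma$ to be chosen.

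On the circle $B=z^{|W|}\overline{\Pi}/\Pi$, so $\Pi=\pm|\Pi|e^{i(\Theta-\mu\theta)/2}$ with a fixed sign. Also $z-e^{i\theta_l}=2ie^{i(\theta+\theta_l)/2}\sin((\theta-\theta_l)/2)$. For a suitable $\gamma$ we get
\[
E=e^{i\Theta/2}g(\theta),\qquad g(\theta)=\pm|\Pi|\prod_l\sin\frac{\theta-\theta_l}2 .
\]
The real functions $g$ and $\cos(\Theta/2)$ have the same simple zeros. Choose the sign so that ${\rm Re}\,E=g\cos(\Theta/2)\geq0$ on the circle. Then ${\rm Re}\,E>0$ inside, and $z^{-m}BE^2=g^2=|E|^2$ on the circle.

The first inequality in (\ref{harnack}) follows from the Schwarz--Pick lemma, because the hyperbolic metric $|dE|/{\rm Re}\,E$ of the half-plane dominates $|dE|/|E|$. The second follows from $(1+\rho)/(1-\rho)\leq4/(1-\rho^2)$.
\end{proof}

\begin{theorem}\label{th-upper}
For pairwise coprime denominators on $[-1,1]$, one has $m^*\leq C\Lambda$, where $C$ depends only on $d$.
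\end{theorem}

\begin{proof}
Let $\ell:=\Lambda$ and $r:=e^{-1/\ell}$.

{\it Step 1: density of the poles.} We claim that
\begin{equation}\label{density}
\sum_{b\in Z}P_{rb}(\zeta)\leq C\ell\qquad\mbox{for }|\zeta|=1.
\end{equation}
Consider first the poles with $\eta(rb)\geq1$, if there are any. Let $a$ have the largest modulus among them. For each such $b$,
\[
G(ra,rb)\geq\log\cosh\eta(ra)\geq\eta(ra)/3.
\]
By (\ref{index}) there are at most $d+3\ell$ of these poles, and each has $P_{rb}\leq3$.

Among the remaining poles, let $a$ minimize $|\zeta-ra|$. For each of them, $|1-r^2\bar ba|\leq|\zeta-rb|+|\zeta-ra|\leq2|\zeta-rb|$. As $\eta(ra)<1$, it follows that
\[
G(ra,rb)\geq\frac{1-\rho(ra,rb)^2}2\geq\frac{1-|ra|^2}8\,P_{rb}(\zeta)\geq c\,\eta(ra)P_{rb}(\zeta).
\]
By (\ref{index}), those in $Z(a)$ contribute at most $C\ell$. There are at most $d$ others, each with $P_{rb}\leq2/(1-r)\leq4\ell$. This proves (\ref{density}).

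{\it Step 2: isolating one pole.} Fix $a=e^{-\eta+i\alpha}\in Z$. On the circle put $\kappa(z):=1+\ell|z-e^{i\alpha}|$. By (\ref{density}) we can apply Lemma \ref{lem-mult} to $W=rZ(a)$ with $m\leq C\ell$. Then
\[
\psi(z):=\frac{E(rz)^2}{E(ra)^2}\prod_{b\in Z(a)}\frac{r^2(z-b)(1-\bar bz)}{(1-r^2\bar bz)^2}
\]
is a polynomial of degree at most $2m$, divisible by $\prod_{b\in Z(a)}(z-b)(1-\bar bz)$.

At $z=a$ the factor indexed by $b$ has modulus at least $\rho(ra,rb)^2$, because $|1-\bar ba|\geq|a-b|$. So (\ref{index}) gives $|\psi(a)|\geq e^{-2\ell\eta-2}$.

On the circle that factor has modulus $\rho(rz,rb)^2\leq1$. There we also have $|1-r^2\bar az|\leq2/\ell+\eta+|z-e^{i\alpha}|$. So (\ref{harnack}) gives
\[
|\psi(z)|\leq C\,\big(\ell\,|1-r^2\bar az|\big)^4\leq C(1+\ell\eta)^4\kappa(z)^4 .
\]

To remove this growth, let $D(z):=\ell^{-1}\sum_{j=0}^{\ell-1}(e^{i\alpha}/z)^j$. Then $D(a)\geq1$, and $|D|\leq3/\kappa$ on the circle. Let $\Psi$ be $z^{-4\ell}D^5\psi$ divided by its value at $a$. It has degree at most $C\ell$, and on the circle
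\[
|\Psi|\leq Ce^{-2\ell\eta}(1+\ell\eta)^4/\kappa\leq Ce^{-\ell\eta}/\kappa .
\]

{\it Step 3: making it real.} Write $\Psi=\Psi_1+i\Psi_2$ with real trigonometric polynomials $\Psi_1,\Psi_2$. Like $\Psi$, both are divisible by the real trigonometric polynomial $\prod_{b\in Z(a)}|z-b|^2$. Since $\Psi(a)=1$, one of them, say $\chi$, has $|\chi(a)|\geq1/2$. Put
\[
e_a:=\chi\cdot\big(\beta_1+\beta_2\sin\ell(\theta-\alpha)\big),\qquad
\beta_1:={\rm Re}\,\frac1{\chi(a)},\quad \beta_2:=\frac{{\rm Im}\,(1/\chi(a))}{\sinh\ell\eta}.
\]
The point $a$ corresponds to $\theta=\alpha+i\eta$, so $e_a(a)=1$.

We have $|\beta_1|\leq2$, and $|\beta_2|\leq2$ if $\ell\eta\geq1$. If $\ell\eta<1$, Bernstein's inequality bounds $d\chi/d\theta$ by $C\ell$ on the strip $|{\rm Im}\,\theta|\leq\eta$. Since $\chi(e^{i\alpha})$ is real, $|{\rm Im}\,\chi(a)|\leq C\ell\eta$, and so $|\beta_2|\leq C$. In both cases, on the circle,
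\[
e_a^2\leq\frac{Ce^{-2\ell\eta}}{\kappa^2}\leq\frac{C}{(1+\ell\eta)^2\kappa^2}\leq\frac{C}{\ell}\,P_{ra}.
\]
The last inequality uses $1-|ra|^2\geq c/\ell$ and $\ell|z-ra|\leq(1+\ell\eta)\kappa$. By (\ref{density}), $\sum_{a\in Z}e_a^2\leq C$.

{\it Step 4: grouping the poles.} Let $e_i:=1-\prod_{a\in Z_i}(1-e_a)$. Each factor $1-e_a$ is divisible by $|z-a|^2$, so (\ref{factor}) gives $e_i\equiv1$ modulo $q_i$. For $j\neq i$, each of these $e_a$ is divisible by $q_j$, so $e_i\equiv0$ modulo $q_j$. The degree of $e_i$ is at most $C\ell$. As the $e_a$ are bounded, $|e_i|\leq C\sum_{a\in Z_i}|e_a|$, and hence $\sum_ie_i^2\leq C$. Lemma \ref{lem-part}(b) completes the proof.
\end{proof}

\subsection{A sharp threshold}

\begin{assumption}\label{ass}
All roots of the denominators lie in a fixed compact set $\Omega\subset\C\setminus[-1,1]$. The $d$ roots of each single $q_i$ are at mutual distance at least $\sigma>0$.
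\end{assumption}

Roots of different denominators may be arbitrarily close, and the second condition is empty when $d=1$.

\begin{theorem}\label{th-sharp}
For pairwise coprime denominators on $[-1,1]$ satisfying Assumption \ref{ass}, the following hold with constants $c,C>0$ depending only on $d$, $\Omega$ and $\sigma$.
\begin{enumerate}
\item[(a)] $cN\leq\Lambda_0\leq m^*\leq\Lambda_0+C\sqrt{\Lambda_0}$.
\item[(b)] For every $m\leq\Lambda_0$ there are numerators such that $|f|\leq1$ on $[-1,1]$ and
\[v_m\leq1-c\,e^{c(\Lambda_0-m)}.\]
\end{enumerate}
\end{theorem}

\begin{proof}
All poles satisfy $\eta_0\leq\eta(a)\leq\eta_1$, for constants $\eta_0,\eta_1>0$. Hence $G(a,b)\geq\log\cosh\eta_0$ for any two poles, and $\Lambda_0\geq cN$. The bound $\Lambda_0\leq m^*$ is in Theorem \ref{th-lower}.

For the upper bound we first prove a sharp form of (\ref{density}):
\begin{equation}\label{density2}
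\sum_{b\in Z}P_b(\zeta)\leq\Lambda_0+C\sqrt{\Lambda_0}\qquad\mbox{for }|\zeta|=1.
\end{equation}
Let $L:=\eta_1+\sqrt{\Lambda_0}$. For any points $z,w,b$ of the disc with $\rho(z,w)\leq e^{-L}$, we have
\begin{equation}\label{trunc}
\min(G(z,b),L)\leq(1+4/L)\,G(w,b).
\end{equation}
Indeed, the triangle inequality for $\rho$ bounds the left side by $G(w,b)+\log2$, which suffices if $G(w,b)\geq L/2$. Otherwise $G(\cdot,b)$ is positive and harmonic on the disc $\{\rho(\cdot,w)<e^{-L/2}\}$. Harnack's inequality then gives the factor $\coth(L/4)\leq1+4/L$.

Let $V(z):=\sum_{b\in Z}\min(G(z,b),L)$, and suppose that $\rho(z,a)\leq e^{-L}$ for a pole $a$. By (\ref{trunc}), $V(z)\leq(1+4/L)\Lambda_0\eta(a)+dL$. Applying (\ref{trunc}) with $b=0$ and the two points exchanged gives $\eta(a)\leq(1+4/L)\eta(z)$. Therefore
\[
V(z)\leq M\eta(z),\qquad M:=(1+4/L)\big((1+4/L)\Lambda_0+dL/\eta_0\big)\leq\Lambda_0+C\sqrt{\Lambda_0}.
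\]
Outside these small discs $V-M\eta$ is subharmonic, and it vanishes on the unit circle. By the maximum principle, $V\leq M\eta$ in the whole disc. As $z$ tends radially to $\zeta$, the ratio $G(z,b)/\eta(z)$ tends to $P_b(\zeta)$. This proves (\ref{density2}).

Now let $m:=\lceil\Lambda_0+C'\sqrt{\Lambda_0}\rceil$, with $C'$ a large constant. Fix $i$, apply Lemma \ref{lem-mult} to $W=Z\setminus Z_i$, and scale $E$ so that $|E(0)|=1$. Since ${\rm Re}\,E>0$, Carath\'eodory's inequality bounds its other coefficients by $2$. By (\ref{harnack}), $|E|\geq c$ at the poles. So the real trigonometric polynomial $\psi_i:=z^{-m}BE^2$ has degree at most $m$, is divisible by $q_j$ for $j\neq i$, and satisfies
\[
0\leq\psi_i\leq(2m+1)^2\ \mbox{ on the circle},\qquad
|\psi_i(a)|\geq c\,e^{\eta_0(m-\Lambda_0)}\ \mbox{ for }a\in Z_i.
\]

The $2d$ points $a$ and $1/\bar a$, for $a\in Z_i$, are uniformly separated and lie in a fixed annulus. Interpolate the values $1/\psi_i$ at these points by $z^{-d}$ times a polynomial of degree less than $2d$, and take the real part on the circle. Then add a multiple of $\prod_{a\in Z_i}|z-a|^2$, which is at least $c$ on the circle, to make the result nonnegative. This gives a real trigonometric polynomial $\tau_i$ of degree at most $d$ with
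\[
\tau_i\psi_i=1\ \mbox{ on }Z_i,\qquad 0\leq\tau_i\leq Ce^{-\eta_0(m-\Lambda_0)}\ \mbox{ on the circle}.
\]
The products $e_i:=\tau_i\psi_i$ are nonnegative, satisfy $e_i\equiv\delta_{ij}$ modulo $q_j$, and have sum at most $CNm^2e^{-\eta_0C'\sqrt{\Lambda_0}}$. Since $\Lambda_0\geq cN$, this is at most $1$ if $C'$ is large enough. Lemma \ref{lem-part}(a) gives $m^*\leq m+d$, which proves (a).

For (b), let $a\in Z_i$ attain the maximum defining $\Lambda_0$, and let $B$ be the Blaschke product of $Z(a)$. Thus $|B(a)|=|a|^{\Lambda_0}$. Put
\[
g(z):=\frac{1-\bar az}{(z-a)B(z)},\qquad f:=\frac{g(z)+g(1/z)}2 .
\]
Then $f$ is a rational function of $x$, bounded at infinity, with $|f|\leq1$ on $[-1,1]$. It has the form (\ref{pb}) with complex numerators. The residue of $g$ at $a$ is $R:=(1-|a|^2)/B(a)$, so up to an additive constant the $i$-th term is
\[
f_i=\frac R2\Big(\frac1{z-a}+\frac1{1/z-a}\Big)=R\sum_{j\geq0}a^j\cos(j+1)\theta .
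\]

Let $\nu^0$ be the measure from the proof of Lemma \ref{lem-pick}. Take $d\nu_i=(1+\cos(m+1)\theta)\,d\nu^0$, and $\nu_j=\nu^0$ for $j\neq i$. These probability measures have the same moments up to degree $m$, and
\[
\sum_j\int f_j\,d\nu_j=\int f\,d\nu^0+\frac{Ra^m}2 .
\]
Multiply the numerators by a unimodular constant that makes the last term real and negative, and take their real parts. The resulting real instance has $|f|\leq1$ and
\[
v_m\leq1-\frac{1-|a|^2}2\,e^{(\Lambda_0-m)\eta(a)},
\]
which proves (b).
\end{proof}

\section{Examples}\label{sec-ex}

\subsection{The inequality of arithmetic and geometric means}

Minimize $x/y+y/x$ on $\K=[1,2]^2$, described by $(x-1)(2-x)\geq0$ and $(y-1)(2-y)\geq0$. The minimum is $2$. With a common denominator, the square $(x-y)^2$ certifies it at order one.

No GMP relaxation is exact, because the denominators vanish together at the origin. Explicitly, (\ref{sandwich}) would give a polynomial $h$ such that $x/y-h$ vanishes with its gradient on the diagonal. Then $\partial_xh(t,t)=1/t$ for $1<t<2$, which is impossible.

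The epigraph approach discussed in \cite{bhl} is never exact here either. It minimizes $r_1+r_2$ subject to $r_1y-x\geq0$, $r_2x-y\geq0$, the constraints of $\K$, and valid bounds on the two ratios. This set has nonempty interior, so exactness would give an identity
\[
r_1+r_2-2=\lambda_1\,(r_1y-x)+\lambda_2\,(r_2x-y)+S,
\]
where $\lambda_1,\lambda_2$ are polynomials and $S$ is a polynomial that is nonnegative wherever the remaining constraints hold. At $(x,y,r_1,r_2)=(t,t,1,1)$, with $1<t<2$, those constraints hold strictly and $S=0$. So $\nabla S=0$ there. Differentiating in $r_1$ gives $1=t\,\lambda_1(t,t,1,1)$, which is again impossible.

\subsection{Wilkinson-like denominators}

The denominators $q_j=x^2+j$, $j=1,\ldots,N$, are used in \cite{bhl} with unit numerators, for which the first relaxation is exact. Consider them on $[-1,1]$ with arbitrary quadratic numerators.

The poles are $\pm a_j$, where $a_j=ie^{-\eta_j}$ and $\sinh\eta_j=\sqrt j$. For $l\neq j$,
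\[
G(a_j,a_l)+G(a_j,-a_l)=\log\frac{\sinh^2(\eta_j+\eta_l)}{|j-l|}\leq\log\frac{8jl}{|j-l|}.
\]
Since $\prod_{l\neq j}l/|j-l|=\binom Nj$, the sum over $l$ is at most $N\log(16j)$. Also $\eta_j\geq\frac12\log(4j)$, so $\Lambda_0\leq4N$. Inequality (\ref{dilate}), which is valid for every $\ell\geq1$, now gives $\Lambda\leq CN$. By Theorems \ref{th-lower} and \ref{th-upper},
\[
N\leq k^*\leq CN .
\]

\subsection{Clustered poles}

Let $q_j=2+j\delta-x$ on $[-1,1]$, for $j=1,\ldots,N$, with $0<N\delta\leq1$. All denominators take their values in $[1,4]$. Here $G(a_j,a_l)=-\log(|j-l|\delta)+O(1)$, and $\eta(a_j)$ tends to $\log(2+\sqrt3)$ as $N\delta\to0$. Also $\sum_{l\neq j}\log(N/|j-l|)=O(N)$. Theorem \ref{th-sharp} and (\ref{kstar}) give
\[
k^*=(1+o(1))\,\frac{(N-1)\log(1/(N\delta))}{2\log(2+\sqrt3)}\qquad\mbox{as }N\delta\to0,
\]
uniformly in $N\geq2$. The common denominator needs order $\lceil N/2\rceil$. So the ratio of the two orders is unbounded, even for two well-conditioned affine denominators.

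\subsection{Two foxholes}

Take the Shekel-type denominators $(x\pm\delta)^2+w^2$ on $[-1,1]$, with $0<\delta,w\leq1/2$. We write $\asymp$ for equality up to absolute constant factors. Each pole has $\eta\asymp w$, and the nearest pole of the other denominator is at distance $\asymp\delta$.

By (\ref{green}), the two sides of (\ref{index}) are comparable to $\log(1+t^2)$ and $\ell w+1$, where $t=(w+1/\ell)/\delta$. Hence $\Lambda\asymp1/\delta$ if $w\leq\delta$, and $\Lambda\asymp\log(2w/\delta)/w$ if $w\geq\delta$. In both cases
\[
k^*\asymp\frac{\log(1+w/\delta)}{w}.
\]
For $w\leq\delta$ we have $\Lambda_0\asymp w/\delta^2$, which can be much smaller than $1/\delta$. So $\Lambda$ cannot be replaced by $\Lambda_0$ in Theorem \ref{th-upper}.

In dimension $n\geq2$, two denominators $\Vert\bx-\mathbf{a}_i\Vert^2+c_i$ with distinct centres coincide on a real hyperplane. They are nonconstant on it, so they have a common complex zero. By Theorem \ref{th-dich}, no order is then exact for all quadratic numerators.

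\section{Conclusion}

The convergence theorem of \cite{bhl} cannot be strengthened to finite convergence for all numerators unless the denominators have pairwise disjoint complex zero sets. On an interval this condition is also sufficient, and the required order is determined by the hyperbolic geometry of the poles, up to a factor depending only on the degree. That order is never lower than with a common denominator, and it can be arbitrarily higher.

These are worst-case statements about the numerators, so they are consistent with the low orders observed in \cite{bhl}. They also leave room for fast approximation. For a fixed instance, $f^*-v_m$ decays geometrically, since each $1/q_i$ is approximated geometrically by polynomials in $q_i$. The large errors in Theorem \ref{th-sharp}(b) come from terms that are large individually and nearly cancel in the sum.

Our asymptotic constant requires Assumption \ref{ass}. We have not determined it for multiple poles or for poles approaching the interval, and we do not know whether the window $O(\sqrt{\Lambda_0})$ can be reduced.

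\begin{thebibliography}{99}

\bibitem{averkov}
G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. {\em SIAM J. Appl. Algebra Geom.}, 3:128--151, 2019.

\bibitem{bodin}
A. Bodin. Reducibility of rational functions in several variables. {\em Israel J. Math.}, 164:333--347, 2008.

\bibitem{bhl}
F. Bugarin, D. Henrion, J. B. Lasserre. Minimizing the sum of many rational functions. {\em Math. Program. Comput.}, 8:83--111, 2016. arXiv:1102.4954.

\bibitem{carleson}
L. Carleson. An interpolation problem for bounded analytic functions. {\em Amer. J. Math.}, 80:921--930, 1958.

\bibitem{garnett}
J. B. Garnett. {\em Bounded analytic functions}. Academic Press, New York, 1981.

\bibitem{gwz}
F. Guo, J. Wang, J. Zheng. Exploiting sign symmetries in minimizing sums of rational functions. arXiv:2405.09419, 2024.

\bibitem{hlt}
T. He, S. Liu, M. Tawarmalani. Convexification techniques for fractional programs. arXiv:2310.08424, 2023.

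\bibitem{hny}
L. Huang, J. Nie, Y.-X. Yuan. Finite convergence of Moment-SOS relaxations with non-real radical ideals. arXiv:2309.15398, 2023.

\bibitem{jdk}
D. Jibetean, E. de Klerk. Global optimization of rational functions: a semidefinite programming approach. {\em Math. Program.}, 106:93--109, 2006.

\bibitem{koosis}
P. Koosis. {\em The logarithmic integral II}. Cambridge University Press, 1992.

\bibitem{kms}
S. Kuhlmann, M. Marshall, N. Schwartz. Positivity, sums of squares and the multi-dimensional moment problem II. {\em Adv. Geom.}, 5:583--606, 2005.

\bibitem{nie}
J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. {\em Math. Program.}, 146:97--121, 2014.

\bibitem{nqtz}
J. Nie, Z. Qu, X. Tang, L. Zhang. A characterization for tightness of the sparse Moment-SOS hierarchy. Preprint, 2024.

\bibitem{os}
J. Ortega-Cerd\`a, K. Seip. Multipliers for entire functions and an interpolation problem of Beurling. {\em J. Funct. Anal.}, 162:400--415, 1999.

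\end{thebibliography}
\end{document}
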